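\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Leb}{\mathscr{L}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\CE}{\mathcal{CE}}
\newcommand{\cD}{\mathcal{D}_\delta}
\newcommand{\Ed}{\mathcal{E}_\delta}
\newcommand{\Wd}{\mathcal{W}_\delta}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\theoremstyle{plain}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Theorem}[Definition]{Theorem}

\title{A short existence proof for optimal transport with singular sources}
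\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Maas, Rumpf and Simon for optimal transport with a source term that is penalized by the square of a functional with linear growth. Suitable convex combinations of a minimizing sequence converge weakly$^*$ at almost every time. Dominated convergence then yields the continuity equation, and Fatou's lemma yields minimality. No equi-integrability, disintegration or space-time semicontinuity theorem is needed. Minimizers exist for every penalty in the model. The theorem also asserts that the minimal energy defines a geodesic metric. We prove this for multiples of the $L^1$ penalty and show that it is false for all others, including the Huber penalty.
\end{abstract}

\section{Transport with a source penalty of linear growth}

Optimal transport is widely used to compare and interpolate images. Benamou and Brenier \cite{BB} described it as the search for a flow of least kinetic energy between two densities. Since two images seldom have the same mass, many extensions allow a source in the continuity equation and charge a price for it \cite{PR,MRSS,CPSV}. Maas, Rumpf and Simon \cite{MRS} proposed to minimize
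\[
 \int_0^1\!\!\int_D \theta|v|^2\dd x\dd t+\frac1\delta\int_0^1\Big(\int_D r(z)\dd x\Big)^2\dd t
 \qquad\text{subject to}\qquad \partial_t\theta+\dv(\theta v)=z,
\]
with $\theta(0)$ and $\theta(1)$ prescribed. Here $\delta>0$, and $r:\R\to[0,\infty)$ is convex with $r(0)=0$ and asymptotic slopes
\[
 c_\pm:=\lim_{s\to\infty} r(\pm s)/s\in(0,\infty).
\]
Linear growth permits sources that sit on points or lines. The two main examples are $r(s)=|s|$ and the Huber function, which equals $s^2/(2\beta)$ for $|s|\le\beta$ and $|s|-\beta/2$ otherwise. The main result \cite[Theorem~2.4]{MRS} states that a minimizer exists among curves of measures, that the square root of the minimum is a metric, that the minimizer has constant speed, and that the distance is an infimum of lengths. The model also appears in \cite{MRS17,Si}; all our comparisons refer to the text of \cite{MRS}.

The proof in \cite{MRS} follows Dolbeault, Nazaret and Savar\'e \cite{DNS}. It takes limits of momentum and source as measures on space-time and then has to recover curves from them. This requires equi-integrability, two disintegrations, and a limit theorem for discontinuous test functions. Semicontinuity of the time integral needs a further argument (see Remark~\ref{rem:osc}). Chizat, Peyr\'e, Schmitzer and Vialard \cite[Proposition~2.7]{CPSV} obtain minimizers from Fenchel--Rockafellar duality instead. Their energies are space-time integrals of a $1$-homogeneous function, which excludes the square above. Piccoli and Rossi \cite{PR} take $r=|\cdot|$, put the square outside the time integral, and identify the infimum with a static problem for absolutely continuous data.

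Our proof never leaves the class of curves. We encode a curve by its total variation and countably many moments, which together form an element of the Hilbert space $L^2(0,1;\ell^2)$. One application of Mazur's lemma then gives both convergence at almost every time and an integrable majorant, and this replaces all the steps listed above. The ingredients are classical. Combining the lemmas of Mazur and Fatou is a standard device in the calculus of variations. Our compactness statement is an elementary $L^2$ relative of the theorems of Koml\'os \cite{Ko} and Balder \cite{Ba}; see \cite{BH} for the use of such theorems in lower closure problems. For the metric assertions we write out the arclength argument of \cite[Theorem~5.4]{DNS}, to which \cite{MRS} refers.

That argument needs homogeneity, which is assumed in \cite[Proposition~2.10]{CPSV} but not in \cite{MRS}. In fact, \emph{the metric assertions of \cite[Theorem~2.4]{MRS} are false in the stated generality}. We prove existence for every $r$, and the whole theorem for exactly those $r$ for which it is true.

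The complete proof is in Section~\ref{sec:ex}. Section~\ref{sec:hom} contains the counterexamples. Section~\ref{sec:conv} is a supplement on two conventions that can be read in more than one way in \cite{MRS}.

\section{Existence of geodesics via convex combinations}\label{sec:ex}

Let $D\subset\R^d$ be the closure of a bounded convex domain and $\Leb$ the Lebesgue measure on $D$. We write $\M(D;\R^N)$ for the finite $\R^N$-valued measures, $\M^+(D)$ for the nonnegative ones, $\|\sigma\|$ for the total variation, and $\la f,\sigma\ra=\int_D f\cdot\mathrm{d}\sigma$. A curve $(\sigma_t)$ is Borel if $t\mapsto\la f,\sigma_t\ra$ is Borel for every continuous $f$. Recall that a bounded sequence of measures converges weakly$^*$ as soon as it converges on a dense set of continuous functions.

\begin{Definition}[Continuity equation with source]
The set $\CE[a,b]$ consists of the Borel curves $u_t=(\mu_t,\nu_t,\zeta_t)\in\M^+(D)\times\M(D;\R^d)\times\M(D;\R)$ such that $\int_a^b(\|\nu_t\|+\|\zeta_t\|)\dd t<\infty$ and
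\begin{equation}\label{eq:CE}
 \la\phi,\mu_t\ra=\la\phi,\mu_a\ra+\int_a^t\big(\la\nabla\phi,\nu_s\ra+\la\phi,\zeta_s\ra\big)\dd s
 \qquad\text{for all } t\in[a,b],\ \phi\in C^1(D).
\end{equation}
We write $\CE(\mu_A,\mu_B)$ for the curves in $\CE[0,1]$ with $\mu_0=\mu_A$ and $\mu_1=\mu_B$.
\end{Definition}

This is equivalent to \cite[Definition~2.1]{MRS}, which requires $\mu_t$ to be weak$^*$ continuous and
\begin{equation}\label{eq:weak}
 \int_0^1\big\la(\partial_t\eta,\nabla\eta,\eta),u_t\big\ra\dd t=\la\eta(1,\cdot),\mu_B\ra-\la\eta(0,\cdot),\mu_A\ra
 \qquad\text{for all }\eta\in C^1([0,1]\times D).
\end{equation}
Indeed, \eqref{eq:CE} with $\phi=1$ bounds the mass, so \eqref{eq:CE} implies weak$^*$ continuity. For continuous curves, integration by parts shows that \eqref{eq:CE} with the given endpoints is the same as \eqref{eq:weak} for products $\eta=\psi(t)\phi(x)$. These span a dense subspace of $C^1([0,1]\times D)$.

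We turn to the energy. Put $\Phi(\theta,m)=|m|^2/\theta$ for $\theta>0$, $\Phi(0,0)=0$, and $\Phi=+\infty$ elsewhere. With $\sigma=(\mu,\nu)$ and the Lebesgue decomposition $\zeta=z\Leb+\zeta^\perp$, let
\begin{equation}\label{eq:AR}
 A[\mu,\nu]=\int_D\Phi\Big(\frac{\mathrm{d}\sigma}{\mathrm{d}|\sigma|}\Big)\dd|\sigma|,\qquad
 R[\zeta]=\int_D r(z)\dd\Leb+c_+\|(\zeta^\perp)^+\|+c_-\|(\zeta^\perp)^-\| .
\end{equation}
Thus $R$ is the extension of $\int_D r(z)\dd x$ by the recession function, as prescribed in \cite{MRS}. In both main examples $c_\pm=1$. The action and the energy are
\[
 \cD[\mu,\nu,\zeta]=A[\mu,\nu]+\frac1\delta R[\zeta]^2,\qquad \Ed[u]=\int_0^1\cD[u_t]\dd t .
\]

It is classical that \emph{$\cD$ is convex and weak$^*$ lower semicontinuous} \cite[Section~2.6]{AFP}. We recall why. If $K\subset\R^N$ is closed and convex, $0\in K$, and $h(\xi)=\sup_{k\in K}k\cdot\xi$, then
\begin{equation}\label{eq:dual}
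 \int_D h\Big(\frac{\mathrm{d}\sigma}{\mathrm{d}|\sigma|}\Big)\dd|\sigma|=\sup\big\{\la f,\sigma\ra: f\in C(D;K)\big\}.
\end{equation}
With simple Borel functions $f:D\to K$ in place of continuous ones, this follows from monotone convergence along a dense sequence in $K$. To pass to continuous functions, approximate $f$ in $L^1(|\sigma|)$ and compose with the nearest-point projection onto $K$. Now $A$ is the case $K=\{(p,q):p+|q|^2/4\le0\}$, and $R$ is the case $\sigma=(\Leb,\zeta)$, $K=\{(p,q):p+qs\le r(s)\text{ for all }s\}$. So $A$ and $R$ are nonnegative suprema of continuous affine functions, which proves the claim. Countably many $f$ suffice in \eqref{eq:dual}, so $\cD[u_t]$ is Borel in $t$.

The following proposition is the only compactness result we need.

\begin{Proposition}[Compactness at almost every time]\label{prop:comp}
Let $w^n$ be Borel curves in $\M(D;\R^N)$ with $\sup_n\int_0^1\|w^n_t\|^2\dd t<\infty$. Then there are finite convex combinations $\tilde w^n\in\conv\{w^k:k\ge n\}$, a Borel curve $w$ and a function $g\in L^2(0,1)$ such that
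\[
 \sup_n\|\tilde w^n_t\|\le g(t)\qquad\text{and}\qquad\tilde w^n_t\ws w_t\qquad\text{for a.e. }t .
\]
\end{Proposition}

\begin{proof}
Let $f_1,f_2,\dots$ be dense in the unit ball of $C(D;\R^N)$. The functions
\[
 F^n(t)=\big(\|w^n_t\|,\ 2^{-1}\la f_1,w^n_t\ra,\ 2^{-2}\la f_2,w^n_t\ra,\ \dots\big)
\]
are bounded in the Hilbert space $L^2(0,1;\ell^2)$. A subsequence converges weakly, so by Mazur's lemma some $\tilde F^n\in\conv\{F^k:k\ge n\}$ converge in norm. After passing to a subsequence,
\[
 g:=|\tilde F^1|_{\ell^2}+\sum_n|\tilde F^{n+1}-\tilde F^n|_{\ell^2}\in L^2(0,1).
\]
Form $\tilde w^n$ with the coefficients of $\tilde F^n$, and fix $t$ with $g(t)<\infty$. Then $\tilde F^n(t)$ converges and has norm at most $g(t)$. Its first coordinate bounds $\|\tilde w^n_t\|$ by the triangle inequality, and its other coordinates are $2^{-j}\la f_j,\tilde w^n_t\ra$. Hence $\tilde w^n_t$ has a weak$^*$ limit $w_t$. Put $w_t=0$ where $g(t)=\infty$. As a pointwise limit, $w$ is Borel.
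\end{proof}

\begin{Remark}\label{rem:osc}
Subsequences alone would not do. The sources $\zeta^n_t=\sin(2\pi nt)\Leb$, with $\nu^n=0$, connect $0$ to $0$ with bounded energy, but no subsequence converges for a.e.\ $t$. For this reason the last step in the proof of \cite[Proposition~2.2]{MRS}, which infers the semicontinuity of $\Ed$ from that of $\cD$, takes more than Fatou's lemma.
\end{Remark}

For $\mu_A,\mu_B\in\M^+(D)$ and $u\in\CE[a,b]$ we now set
\[
 \Wd[\mu_A,\mu_B]=\inf_{\CE(\mu_A,\mu_B)}\Ed^{1/2},\qquad \ell[u]=\int_a^b\sqrt{\cD[u_t]}\dd t .
\]

\begin{Theorem}[Existence of geodesics]\label{thm:main}
Let $\delta\in(0,\infty)$ and $\mu_A,\mu_B\in\M^+(D)$.
\begin{enumerate}
\item[(i)] For every $r$, the infimum defining $\Wd[\mu_A,\mu_B]$ is finite and attained.
\item[(ii)] If $r=c|\cdot|$ with $c>0$, then $\Wd$ is a metric on $\M^+(D)$, every minimizer satisfies
\[
 \Wd[\mu_s,\mu_t]=|s-t|\,\Wd[\mu_A,\mu_B]\qquad\text{for all }s,t\in[0,1],
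\]
and $\Wd[\mu_A,\mu_B]=\inf\{\ell[u]:u\in\CE(\mu_A,\mu_B)\}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) The blending $((1-t)\mu_A+t\mu_B,\,0,\,\mu_B-\mu_A)$ has finite energy. Let $u^n$ be a minimizing sequence of finite energy. The bound $|s|\le C(1+r(s))$, equation \eqref{eq:CE} with $\phi=1$, and the Cauchy--Schwarz inequality give, respectively,
\[
 \|\zeta^n_t\|\le C\big(1+R[\zeta^n_t]\big),\qquad
 \|\mu^n_t\|\le\|\mu_A\|+\int_0^1\|\zeta^n_s\|\dd s,\qquad
 \|\nu^n_t\|^2\le\|\mu^n_t\|\,A[\mu^n_t,\nu^n_t],
\]
the last for a.e.\ $t$. So $\|\mu^n_t\|$ is bounded uniformly in $n$ and $t$, and Proposition~\ref{prop:comp} applies to $w^n=(\nu^n,\zeta^n)$. Replace the triples $u^n$ by the resulting convex combinations. These are still admissible and minimizing, because $\CE(\mu_A,\mu_B)$ and $\Ed$ are convex. Now $(\nu^n_t,\zeta^n_t)\ws(\nu_t,\zeta_t)$ for a.e.\ $t$, with all norms bounded by $g(t)$.

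By dominated convergence, the right-hand side of \eqref{eq:CE} converges for every $t$ and $\phi$. Hence for every $t$ the bounded sequence $\mu^n_t$ has a weak$^*$ limit $\mu_t\ge0$, and $u=(\mu,\nu,\zeta)$ belongs to $\CE(\mu_A,\mu_B)$. By the semicontinuity of $\cD$ and Fatou's lemma,
\[
 \Ed[u]\le\int_0^1\liminf_n\cD[u^n_t]\dd t\le\liminf_n\Ed[u^n]=\Wd[\mu_A,\mu_B]^2 .
\]

(ii) In this case $\cD[\mu,\lambda\nu,\lambda\zeta]=\lambda^2\cD[\mu,\nu,\zeta]$ for all real $\lambda\ne0$. We claim that
\begin{equation}\label{eq:len}
 \Wd[\mu_a,\mu_b]\le\ell[u]\qquad\text{for all }u\in\CE[a,b].
\end{equation}
We may assume that $\ell[u]<\infty$ and, after setting $(\nu_t,\zeta_t)=0$ on a null set, that $\cD[u_t]$ is always finite. For $\varepsilon>0$ put $\omega(t)=\varepsilon+\sqrt{\cD[u_t]}$ and $L=\int_a^b\omega\dd t$. Let $\tau:[0,1]\to[a,b]$ be the inverse of $t\mapsto L^{-1}\int_a^t\omega$. It maps Lebesgue measure to $L^{-1}\omega\dd t$, so a change of variables in \eqref{eq:CE} shows that
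\[
 \tilde u_s=\Big(\mu_t,\ \frac{L}{\omega(t)}\nu_t,\ \frac{L}{\omega(t)}\zeta_t\Big)\Big|_{t=\tau(s)}
\]
belongs to $\CE(\mu_a,\mu_b)$. By homogeneity $\cD[\tilde u_s]\le L^2$, and $\varepsilon\to0$ gives \eqref{eq:len}.

Write $W=\Wd[\mu_A,\mu_B]$. By \eqref{eq:len} and the Cauchy--Schwarz inequality,
\[
 W\le\ell[u]\le\Ed[u]^{1/2}\qquad\text{for all }u\in\CE(\mu_A,\mu_B).
\]
This proves the length formula. For a minimizer both inequalities are equalities, so $\cD[u_t]=W^2$ for a.e.\ $t$. Applying \eqref{eq:len} to two minimizers concatenated on $[0,2]$ gives the triangle inequality. The reversal $(\mu_{1-t},-\nu_{1-t},-\zeta_{1-t})$ gives symmetry. If $\mu_A=\mu_B$, the blending shows that $W=0$. If $W=0$, a minimizer has $(\nu_t,\zeta_t)=0$ a.e., so $\mu_A=\mu_B$. Finally, for a minimizer and $s\le t$, the triangle inequality and \eqref{eq:len} give
\[
 W\le\Wd[\mu_0,\mu_s]+\Wd[\mu_s,\mu_t]+\Wd[\mu_t,\mu_1]\le sW+(t-s)W+(1-t)W=W .
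\]
The second inequality holds term by term, so $\Wd[\mu_s,\mu_t]=(t-s)W$.
\end{proof}

\section{Necessity of homogeneity}\label{sec:hom}

In this section we show that the hypothesis in part (ii) cannot be weakened.

\begin{Proposition}[Failure of the metric assertions]\label{prop:hom}
If $\Wd$ is a metric, then $r=c|\cdot|$ for some $c>0$. For the Huber function, the triangle inequality, the constant speed property and the length formula all fail, for every $D$, $\beta$ and $\delta$.
\end{Proposition}

\begin{proof}
Let $V=\Leb(D)$, $a,b\ge0$, $s=b-a$ and $q\in\partial r(s)$. Since $-c_-\le q\le c_+$,
\begin{equation}\label{eq:tangent}
 R[\zeta]\ge Vr(s)+q\,\big(\zeta(D)-sV\big)\qquad\text{for all }\zeta .
\end{equation}
Along a curve in $\CE(a\Leb,b\Leb)$ the last term has time integral zero, so $\Ed\ge V^2r(s)^2/\delta$. The blending attains this value. Therefore
\begin{equation}\label{eq:unif}
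 \Wd[a\Leb,b\Leb]=V\,r(b-a)/\sqrt\delta .
\end{equation}
The triangle inequality for $0$, $s\Leb$, $2s\Leb$ forces $r(2s)\le2r(s)$ for $s>0$. The nondecreasing function $r(s)/s$ is then constant on $(0,\infty)$. Symmetry forces $r$ to be even, and the first claim follows.

Now let $r$ be the Huber function. We have just seen that the triangle inequality fails. For $0<s<\beta$, equality holds in \eqref{eq:tangent} only if $\zeta=s\Leb$. So the only minimizer from $0$ to $s\Leb$ is the blending, and \eqref{eq:unif} gives $\Wd[\mu_0,\mu_t]=t^2\,\Wd[\mu_0,\mu_1]$ along it.

To disprove the length formula it suffices to find a minimizer $u$ with nonconstant action, since then $\ell[u]<\Ed[u]^{1/2}$. We use the usual verification argument with a solution of the Hamilton--Jacobi equation. Assume $0\in D$, choose $\lambda\ge\max\{\max_D|x|^2,\beta V/\delta\}$, and put
\[
 \eta=\lambda-\frac{|x|^2}{2-t}\in[0,\lambda],\qquad v=-\frac{x}{2-t},\qquad z=\frac{\beta\eta}{\lambda}.
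\]
Let $\dirac_x$ denote the Dirac mass at $x$, and define
\[
 \zeta_t=z_t\Leb+k(t)\dirac_0,\qquad
 \mu_t=\int_0^t\Big(\frac{2-t}{2-s}\,\mathrm{id}\Big)_{\#}\zeta_s\dd s,\qquad \nu_t=v_t\mu_t ,
\]
where $k(t)\ge0$ is chosen so that $R[\zeta_t]=\lambda\delta/2$. This is possible because $r(z)\le\beta/2$. The dilations are the flow of $v$ and map $D$ into itself, so $u\in\CE[0,1]$.

Since $(\partial_t\eta,\nabla\eta)=(-|v|^2,2v)$, this pair is a subgradient of $A$ at $(\mu_t,\nu_t)$. Since $\eta/\lambda=r'(z)$ takes values in $[0,1]$ and equals $1$ at $x=0$, it is a subgradient of $R$ at $\zeta_t$. As $2R[\zeta_t]/\delta=\lambda$, we obtain for every competitor $u'$ with the same endpoints
\[
 \cD[u'_t]\ge\cD[u_t]+\big\la(\partial_t\eta,\nabla\eta,\eta),u'_t-u_t\big\ra .
\]
The last term integrates to zero by \eqref{eq:weak}, so $u$ is a minimizer. Its action
\[
 \cD[u_t]=\frac{\lambda^2\delta}{4}+\int_0^t\!\!\int_D\frac{|x|^2}{(2-s)^2}\,z_s(x)\dd x\dd s
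\]
is strictly increasing in $t$.
\end{proof}

\section{Open domains and the weight of the singular part}\label{sec:conv}

We have taken $D$ closed and weighted the singular source by $c_\pm$. The argument of \cite{MRS} relies on both conventions, for compactness and for semicontinuity respectively. However, $D$ is only called a domain there, and the displayed source functional has weight $1$, a constant factor in the recession function being suppressed. For completeness we settle these literal readings too. Nothing above depends on this section.

Let $0<\kappa_\pm\le c_\pm$, and let $R^\kappa$ and $\Ed^\kappa$ be defined with $\kappa_\pm$ in place of $c_\pm$ in \eqref{eq:AR}. Define $\hat r\le r$ by $\hat r(0)=0$ and by truncating $r'$ to $[-\kappa_-,\kappa_+]$. Then
\[
 \hat r(s)=r(p(s))+\kappa_+(s-p(s))^++\kappa_-(s-p(s))^-,
\]
where $p$ is the projection onto a closed interval containing $0$. Hats will mark the objects of Section~\ref{sec:ex} built from $\hat r$. If $\kappa_\pm=c_\pm$, then $\hat r=r$.

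We use Smirnov's theorem \cite[Theorem~C]{Sm} in the following form; see also \cite[Section~2]{AB}. Let $T=e|T|$ be a finite $\R^n$-valued measure on $\R^n$ whose divergence is a finite measure. Then there is a finite measure $\pi\ge0$ on Lipschitz curves $\gamma:[0,1]\to\R^n$ with $\dot\gamma=e(\gamma)|\dot\gamma|$ a.e., such that $\gamma(0)$ has law $(\dv T)^+$, $\gamma(1)$ has law $(\dv T)^-$, and $\int\!\int_0^1f(\gamma)|\dot\gamma|\dd s\dd\pi\le\int f\dd|T|$ for all Borel $f\ge0$.

\begin{Proposition}[Other conventions]\label{prop:conv}
Let $\Omega$ be $D$ or its interior, and let $\mu_A,\mu_B\in\M^+(\Omega)$. Among the curves in $\CE(\mu_A,\mu_B)$ concentrated on $\Omega$, the energy $\Ed^\kappa$ attains its minimum, which equals $\hat{\mathcal W}_\delta[\mu_A,\mu_B]^2$. If $\hat r=c|\cdot|$, the conclusions of Theorem~\ref{thm:main}(ii) hold for this problem.
\end{Proposition}

\begin{proof}
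Let $u$ minimize $\hat{\mathcal E}_\delta$. We construct a competitor on $\Omega$ with $\Ed^\kappa\le\hat{\mathcal E}_\delta[u]$. Since $\hat R\le R^\kappa$, all claims then follow from Theorem~\ref{thm:main}.

By \eqref{eq:weak}, the measure $T=(\mu_t,\nu_t)\dd t$ on $\R^{1+d}$ satisfies
\[
 (\dv T)^+=\dirac_0\otimes\mu_A+\zeta_t^+\dd t,\qquad (\dv T)^-=\dirac_1\otimes\mu_B+\zeta_t^-\dd t .
\]
Take $\pi$ from Smirnov's theorem and write $\gamma(i)=(t_i,x_i)$ for $i=0,1$. Jensen's inequality and the choice $f=\Phi(e)$ give
\begin{equation}\label{eq:seg}
 \int\Phi(t_1-t_0,x_1-x_0)\dd\pi\le\int\Phi(e)\dd|T|=\int_0^1A[\mu_t,\nu_t]\dd t .
\end{equation}
The two endpoints have mutually singular laws, so \eqref{eq:seg} implies $t_0<t_1$ for $\pi$-a.e.\ curve.

By the Radon--Nikodym theorem there is a Borel function $\chi:[0,1]\times D\to[0,1]$ with $\chi(t,\cdot)\zeta_t=p(z_t)\Leb$ for a.e.\ $t$. We may take $\chi=0$ outside $[0,1]\times\Omega$ and $\chi=1$ on $\{0,1\}\times\Omega$. Then
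\begin{equation}\label{eq:split}
 \hat R[\zeta_t]=\int_D r(p(z_t))\dd\Leb+\kappa_+k_+(t)+\kappa_-k_-(t),\qquad k_\pm(t):=\int_D(1-\chi(t,\cdot))\dd\zeta_t^\pm .
\end{equation}
Put $\pi'=\chi(t_0,x_0)\chi(t_1,x_1)\pi$. Let $x(t)$ be the affine motion from $(t_0,x_0)$ to $(t_1,x_1)$, and set
\[
 (\mu'_t,\nu'_t)=\int_{\{t_0\le t\le t_1\}}(1,\dot x)\,\dirac_{x(t)}\dd\pi' ,
\]
where $\nu'_t$ is defined for a.e.\ $t$. These measures are concentrated on the convex set $\Omega$. By \eqref{eq:dual} and \eqref{eq:seg}, their kinetic energy is at most that of $u$. The endpoint laws of $\pi'$ are bounded by $\chi\,(\dv T)^\pm$. Hence $(\mu',\nu')$ solves \eqref{eq:CE} with a source $z'_t\Leb$, where $z'_t$ lies between $0$ and $p(z_t)$, so that $r(z'_t)\le r(p(z_t))$. It connects $\mu_A-\alpha_-$ to $\mu_B-\alpha_+$ for some $\alpha_\pm\in\M^+(\Omega)$. Moreover,
\[
 \|\alpha_+\|=\int_{\{t_1=1\}}(1-\chi(t_0,x_0))\dd\pi\le\int_0^1k_+\dd t,\qquad\text{and likewise}\qquad\|\alpha_-\|\le\int_0^1k_-\dd t .
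\]

It remains to remove $\alpha_-$ and create $\alpha_+$ in place. Choose $0\le k'_\pm\le k_\pm$ with integrals $\|\alpha_\pm\|$. The measures $k'_\pm\dd t$ have no atoms, so there are Borel maps $X_\pm:[0,1]\to\Omega$ that push them to $\alpha_\pm$. Set
\[
 \zeta''_t=k'_+(t)\dirac_{X_+(t)}-k'_-(t)\dirac_{X_-(t)},\qquad \mu''_t=\alpha_-+\int_0^t\zeta''_s\dd s\ge0 .
\]
Then $(\mu'+\mu'',\nu',z'\Leb+\zeta'')$ connects $\mu_A$ to $\mu_B$ on $\Omega$. Adding $\mu''$ does not increase $A$, and $R^\kappa[z'_t\Leb+\zeta''_t]\le\hat R[\zeta_t]$ by \eqref{eq:split}.
\end{proof}

\begin{Remark}
With weight $1$, the whole of \cite[Theorem~2.4]{MRS} holds if and only if $r\ge|\cdot|$. For $c_\pm\ge1$ this follows from Propositions~\ref{prop:hom} and~\ref{prop:conv}, since $\hat r=|\cdot|$ exactly when $r\ge|\cdot|$.

Otherwise we may assume $c_+<1$, by reversing time. Then \eqref{eq:unif} still holds for $b\ge a$, so the triangle inequality forces $r(s)=c_+s$ for $s\ge0$. In that case there is no minimizer from $0$ to $\dirac_x$, for an interior point $x$. Indeed, the source part of the energy is always at least $c_+^2/\delta$. Creating the mass uniformly on the $\varepsilon$-ball around $x$ until time $1-\varepsilon$ and then contracting it costs at most $c_+^2/(\delta(1-\varepsilon))+\varepsilon$. A minimizer would therefore have energy $c_+^2/\delta$ and $\nu=0$. But $\nu=0$ gives $\int_0^1\zeta_t(\{x\})\dd t=1$, and hence energy at least $1/\delta$.
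\end{Remark}

\end{document}
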